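# Which Edges of a Hill-Kinetics Gene Network Can Be Reversed Without Changing Its Steady-State Distribution?

Claude

*Autonomous unpublished manuscript*

# Abstract

**Background**

The ARACNE algorithm was benchmarked on steady states of Hill-kinetics networks whose reaction rates vary at random between samples. It returns an undirected graph. We ask exactly what such data leave undetermined about the directed network.

**Results**

We consider fully observed multiplicative Hill networks with Hill coefficients at least 1 and no self-regulation. The synthesis-to-degradation ratios ("noises") are independent, with unknown positive continuous densities. Any number of genes, feedback loops and coexisting steady states is allowed. We prove that two such networks sharing a steady-state distribution can differ in their regulation only by reversed edges. Every reversed edge has Hill coefficient 1, and its target has gamma or beta-prime noise. When no repressor shuts its target off completely, we find all networks indistinguishable from a given one: they arise by reversing explicitly described paths and cycles.

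**Conclusions**

Within this class, the noise of the ARACNE benchmark determines the direction, sign and kinetic parameters of every interaction. So does any admissible noise if all Hill coefficients exceed 1. The exceptions do occur, in rings of every length. All statements concern exact distributions.

# Background

Expression profiles of mammalian cells are often snapshots, each showing a population that has settled under its own reaction rates. Margolin et al. [1] modeled this by randomizing the rates in the Hill-kinetics networks of Mendes et al. [2] and recording the steady states. They used these data to test ARACNE, which infers undirected edges, and they expected direction to be out of reach without temporal data.

Work on causal discovery has since qualified that expectation (reviewed in [3]). In logarithmic coordinates the benchmark is an additive noise model. Acyclic models of this kind are identifiable under suitable conditions [4, 5], and for two variables the exceptions have been listed [6].

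Feedback is less well understood. Linear non-Gaussian models are determined up to reversals of disjoint cycles [7, 8]. Mooij et al. [9] proved generic identifiability of nonlinear cyclic models with two variables and Gaussian noise. Schwank and Drton [10] recover graph-structured drifts without two-gene loops from a stationary density, in a different model driven by standard Brownian motion. None of these results covers the benchmark, which is nonlinear, has overlapping loops, and need not have a unique steady state.

Here we ask which Hill networks produce the same snapshots. To our knowledge this question has not been studied. We make no genericity assumption, because common modeling choices, such as identical kinetics on all edges or gamma-distributed expression [11], are not generic. The exceptions turn out to lie among these choices.

**Theoretical Background**

There are $N$ genes, with kinetics

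$$\dot x_i=\sigma_i\prod_{j\ne i}f_{ij}(x_j)-\delta_ix_i .$$

If $j$ does not regulate $i$, then $f_{ij}=1$. Otherwise there is an *edge* $j\to i$, with *response*

$$f_{ij}(x)=\frac{1+ckx^n}{1+kx^n},\qquad k>0,\quad n\ge1,\quad c\ge0,\quad c\ne1. \tag{1}$$

The constant $k$, the real *Hill coefficient* $n$ and the *fold change* $c$ depend on the edge. The case $n=1$ is Michaelis–Menten kinetics. In Eq. (4) of [1], inhibitors have $c=0$ and activators have $c=2$. With the *noise* $\varepsilon_i=\sigma_i/\delta_i$, a steady state satisfies

$$x_i=\varepsilon_i\prod_{j\ne i}f_{ij}(x_j). \tag{2}$$

A *Hill network* consists of the responses and the laws of the $\varepsilon_i$, which are independent and have positive continuous densities on $(0,\infty)$. A *steady-state distribution* is the law of any positive random vector that satisfies Eq. (2) almost surely. When there are several solutions, the rule that selects one is arbitrary. Two networks are *indistinguishable* if they share a steady-state distribution.

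A noise is *gamma* if its density is proportional to $\varepsilon^{a-1}e^{-\beta\varepsilon}$. It is *beta-prime* with parameters $(a,b,\beta)$ if its density is proportional to $\varepsilon^{a-1}(1+\beta\varepsilon)^{-b}$. Here $a,\beta>0$ and $b>a$.

# Results

Proofs are given in Appendix A.

**Ambiguous edges**

**Theorem 1.** Let two Hill networks be indistinguishable, and let $\{i,j\}$ be a pair of genes on which their responses differ.

(a) $j\to i$ is an edge of one network if and only if $i\to j$ is an edge of the other, and two such edges have the same fold change.

(b) Every edge between $i$ and $j$, in either network, has $n=1$. The noise of its target in that network is gamma if $c=0$ and beta-prime if $c>0$.

(c) If $i$ and $j$ regulate each other, the two fold changes have product 1.

We call the edges of such a pair *reversed*. The undirected graph and the set of two-gene loops are thus always determined.

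**Corollary.** Suppose that each edge of a Hill network either has $n>1$ or has a target whose noise is neither gamma nor beta-prime. Then no other Hill network is indistinguishable from it.

Indeed, Theorem 1 fixes the responses, and Eq. (2) then fixes the noise laws. The hypothesis concerns only the true network.

In the benchmark of [1], $\varepsilon_i$ is a multiple of a ratio of two independent uniform variables. Up to scale its density is $\frac12\min(1,\varepsilon^{-2})$. Every benchmark network with Hill coefficients at least 1 and no self-regulation is therefore determined, among Hill networks, by its steady states.

**All indistinguishable networks**

When all fold changes are positive, we can say which edges can be reversed together.

A *strand* is a directed cycle, or a directed path starting at an unregulated gene, in which the target of each edge has no other regulator. Suppose that every edge of a strand has $n=1$ and that every target $i$ has beta-prime noise $(a_i,b_i,\beta_i)$. For the first gene $j$ of a path, let $a_j>0$ be a parameter. For an edge $e=(j\to i)$ with constants $k,c$, put

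$$P_e(x)=(1+kx)^{a_i}(1+ckx)^{b_i-a_i},\qquad Q_e(x)=(1+\beta_ix/c)^{a_j}(1+\beta_ix)^{b_i-a_j}.$$

Such a strand is *balanced* if:

1. $b_i>a_j$ for every edge $j\to i$;
2. $P_e=Q_{e'}$ whenever $e$ immediately follows $e'$;
3. for a path with first edge $e=(j\to i)$, the noise of $j$ has density proportional to $\varepsilon^{a_j-1}/P_e(\varepsilon)$.

To *reverse* a balanced strand, replace each edge $j\to i$ by an edge $i\to j$ with Hill coefficient 1, fold change $c$ and constant $\beta_i/c$. Give $j$ beta-prime noise $(a_j,b_i,ck)$. If the strand is a path whose last edge $e$ ends at $i$, give $i$ the noise density proportional to $\varepsilon^{a_i-1}/Q_e(\varepsilon)$.

**Theorem 2.** Let $\mathcal N$ be a Hill network in which every edge has $c>0$. A Hill network is indistinguishable from $\mathcal N$ if and only if it is obtained from $\mathcal N$ by reversing a possibly empty set of vertex-disjoint balanced strands.

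Balanced strands of every length exist. Give all edges $k=1$ and the same $c$, and give all targets noise $(a,b,c)$. For a path, choose the first noise by condition 3 with $a_j=a$. Likewise, any single edge with $n=1$, $c>0$ and beta-prime target noise is balanced for a suitable noise at its source.

Case (c) of Theorem 1 also occurs. Take a two-gene loop whose edges have $(k,\text{fold change})=(1,c)$ and $(c,1/c)$, with target noises $(a,2a,c)$ and $(a,2a,1)$. It is balanced, so its steady states do not reveal which gene is the activator and which the repressor.

**Complete repression**

The gamma case of Theorem 1 is attained as well. Part (a) below is known (Appendix B) and is included for completeness.

**Theorem 3.** (a) Consider two genes and a single edge with $n=1$, $c=0$ and gamma target noise. For a suitable noise at the source, this network is indistinguishable from one with the opposite edge.

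(b) A ring of at least three genes with responses $1/(1+x)$ and identically distributed gamma noises is indistinguishable from the oppositely oriented ring. This remains true if an additional unregulated gene acts on all ring genes through the same response.

For three genes, the ring has the wiring of the repressilator [12], without cooperativity. The last assertion shows that the restriction to strands in Theorem 2 fails when $c=0$.

# Discussion

The proof rests on two observations. First, samples in which a gene happens to be very weakly expressed act like knockouts. They yield an exact equation for each pair of genes, in a region where the steady state is unique. Second, this equation extends to complex concentrations, where every singularity must cancel against another. Hill functions leave very few ways for this to happen.

These reversals differ from those of linear models. Reversing a linear cycle inverts its gain, so stability can single out one orientation [7]. The rings above have the same gain in both orientations, and both orientations are locally stable. Indeed, in logarithmic coordinates their kinetic Jacobians have negative diagonal and are strictly diagonally dominant.

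The results have several limits. They use the exact form of Eq. (1) and the low-expression tail of the distribution, and they give no bound on the number of samples needed. Concentrations must be known up to units, so the rank-transformed data that ARACNE uses are not covered. Self-regulation cannot be admitted without further exceptions, since an isolated self-repressing gene looks like an unregulated gene with different noise. Finally, when some $c=0$, Theorem 1 restricts the ambiguous edges, but we have not classified the sets that can be reversed together.

# Conclusions

For Hill networks as defined here, the steady-state distribution determines the direction and kinetics of every edge, with one kind of possible exception: Michaelis–Menten edges whose targets have gamma or beta-prime noise. Feedback and multistability add no other kind of ambiguous edge.

# Appendices

## Appendix A – Proofs of Theorems

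**Notation.** Put

$$t_i=\log x_i,\qquad u_{ij}(t)=-\log f_{ij}(e^t),\qquad T_i=t_i+\sum_ju_{ij}(t_j).$$

Eq. (2) becomes $T_i=\log\varepsilon_i$. Let $\varphi_i$ be the logarithm of the density of $\log\varepsilon_i$. For a second, indistinguishable network we write $\tilde u_{ij}$, $\tilde T$ and $\psi_i$.

A *log-response* is a function

$$u=\log(1+z)-\log(1+cz),\qquad z=ke^{nt},\qquad u'=\frac{n(1-c)z}{(1+z)(1+cz)},$$

with parameters as in Eq. (1). We use the following elementary facts.

- On $\mathbb R$, $u$ is bounded below and $|u'|<n$. Both $u$ and $u'$ tend to 0 at $-\infty$.
- $u$ is bounded exactly when $c>0$. In that case $-u$ is a log-response with constant $ck$ and fold change $1/c$.
- $e^u$ and $u'$ are meromorphic on $\mathbb C$. The poles of $u'$ are simple, with residue $1$ where $z=-1$ and residue $-1$ where $cz=-1$. The set of poles determines $u$ up to sign.

For fixed $\varepsilon$, the map $t\mapsto\log\varepsilon-(T(t)-t)$ sends a suitable box into itself. So $T$ is onto by Brouwer's theorem, and a measurable selection gives a steady-state distribution.

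Let $S$ be the set of poles of all the $u_{ij}'$ and $\tilde u_{ij}'$. It is discrete, misses $\mathbb R$, and lies in a vertical strip. Let $\mathcal M$ be the algebra generated by the constants and all derivatives of positive order of the $u_{ij}$ and $\tilde u_{ij}$. Its elements are meromorphic, have their poles in $S$, and are bounded outside a vertical strip.

### Removing genes

**Lemma 1.** Let $A$ be a nonempty set of genes, and let $T^A,\tilde T^A$ be the maps of the subnetworks induced on $A$. There are functions $g_i$ with $g_i'\in\mathcal M$ such that

$$\sum_{i\in A}\big[\varphi_i(T^A_i)-\psi_i(\tilde T^A_i)\big]+\log\frac{\det dT^A}{\det d\tilde T^A}=\sum_{i\in A}g_i(t_i). \tag{3}$$

For every $L>0$, this holds whenever one coordinate is below $L$ and the others are below $-K$, for some $K=K(L)>0$. In particular, $\alpha_i=\varphi_i-\psi_i$ satisfies $\alpha_i'\in\mathcal M$.

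*Proof.* First let $A$ contain all genes. Let $t$ lie in the stated region, and suppose $T(t^*)=T(t)$. Log-responses are bounded below on $\mathbb R$ and above on $(-\infty,L]$, so $t_i^*\le t_i+C(L)$ for all $i$. Now

$$0=T(t)-T(t^*)=(I+J)(t-t^*),$$

where $J_{ij}$ is a divided difference of $u_{ij}$, or its derivative if $t_j=t_j^*$. The matrix $J$ is bounded and has zero diagonal. All its columns but one tend uniformly to zero as $K\to\infty$. Hence $\det(I+J)\ge\frac12$ for large $K$, which gives both $t^*=t$ and $\det dT\ge\frac12$.

Whatever the selection rule, the log-concentrations therefore have density $\exp(\sum_i\varphi_i(T_i))\det dT$ in this region. The same holds for the second network. By continuity, Eq. (3) holds with $g_i=0$.

Fix a gene $i$, hold the other coordinates at very negative values, and let $t_i\to-\infty$. All terms other than the $i$-th bracket converge, so that bracket converges too. If $T_i=\tilde T_i$ identically, this says that $\alpha_i$ has a finite limit at $-\infty$.

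Otherwise $\tilde T_i-T_i$ is a nonconstant analytic function of the other coordinates. Then $\varphi_i(z)-\psi_i(z+d)$ converges as $z\to-\infty$ for all $d$ in an interval. By subtraction, $\psi_i(z+d)-\psi_i(z)$ converges for all small $d$, and hence for all $d$. The limit is additive and measurable in $d$, so it equals $\kappa_id$ for a constant $\kappa_i$. Thus

$$\varphi_i(z+p)-\psi_i(z+q)\to\text{const}+\kappa_i(p-q)\qquad\text{for all real }p,q.$$

In both cases the $i$-th bracket tends to a constant plus a multiple of $\sum_j(u_{ij}-\tilde u_{ij})(t_j)$. Send the coordinates outside $A$ to $-\infty$ one at a time. The determinants tend to their principal minors, and Eq. (3) follows. The last claim is the case $A=\{i\}$. ∎

### The two-gene equation

Take a pair on which the networks differ, and label it $\{1,2\}$ so that $u_{12}\ne\tilde u_{12}$. Write $s=t_1$, $t=t_2$, $x=e^s$, $y=e^t$, $u=u_{12}(t)$ and $w=u_{21}(s)$. Put $D=1-u'w'$ and $\tilde D=1-\tilde u'\tilde w'$. Eq. (3) reads

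$$\varphi_1(s+u)+\varphi_2(t+w)+\log D-\psi_1(s+\tilde u)-\psi_2(t+\tilde w)-\log\tilde D=g_1(s)+g_2(t). \tag{4}$$

If $w=\tilde w$, we replace $(\varphi_2,\psi_2)$ by $(\alpha_2,0)$, which leaves Eq. (4) unchanged.

**Lemma 2.** The derivatives $\varphi_1',\psi_1',\varphi_2',\psi_2'$ exist and extend meromorphically to $\mathbb C$, with poles in $S$. If $u\ne0$, then $\varphi_1'(s)=R(e^s)$ for a rational function $R$ that is finite at 0. If also $w$ and $\tilde w$ are bounded, then $R$ is finite at $\infty$. The corresponding statements hold for the other three functions.

*Proof.* We argue for gene 1. For gene 2, Steps 1–3 are symmetric if $w\ne\tilde w$ and trivial otherwise.

*Step 1: analyticity.* We use three properties of the analytic wave front set [13, §§8.4–8.5]:

- the wave front set of a sum lies in the union of those of the summands;
- for a real-valued analytic submersion $\ell$ and continuous $h$, the wave front set of $h\circ\ell$ consists of multiples of $d\ell$;
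- a function is analytic wherever its wave front set is empty.

Given $z\in\mathbb R$, take $t\ll0$ and $s=z-u(t)$. At this point $d(s+u)$ is parallel to none of $d(s+\tilde u)$, $d(t+w)$ and $d(t+\tilde w)$. By Eq. (4), $\varphi_1$ is analytic at $z$. So is $\psi_1=\varphi_1-\alpha_1$.

*Step 2: an explicit form.* Call a function of $t$ a *series* if, for $t\ll0$, it is a convergent power series in the $e^{nt}$, where $n$ ranges over the Hill coefficients of both networks.

Both $\varphi_2'$ and $\psi_2'$ are series. This is clear if $w=\tilde w$. Otherwise fix $s$ with $w'(s)\ne\tilde w'(s)$. The two partial derivatives of Eq. (4) form an invertible linear system for $\varphi_2'(t+w)$ and $\psi_2'(t+\tilde w)$. Its coefficients do not depend on $t$, and its right sides are series by Step 1.

Let $e^{\nu t}$ be the leading exponential of $u-\tilde u$ at $-\infty$. Then $\nu$ is a positive integer multiple of the Hill coefficient of $u$ or of $\tilde u$. Substitute $\psi_1=\varphi_1-\alpha_1$ in Eq. (4), and note that

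$$\varphi_1(s+u)-\varphi_1(s+\tilde u)=(u-\tilde u)\big(\varphi_1'(s)+o(1)\big).$$

Comparing coefficients of $e^{\nu t}$ in the $t$-derivative of Eq. (4) gives

$$\varphi_1'=M+pe^{\nu w}+qe^{\nu\tilde w},\qquad M\in\mathcal M, \tag{5}$$

with constants $p,q$. We merge the two exponentials if $w=\tilde w$, and we absorb constant ones into $M$. The same formula holds for $\psi_1'$ with another $M$. Hence all four derivatives continue analytically along paths that avoid $S$.

*Step 3: no branching.* Suppose that $\nu$ is not an integer and $(p,q)\ne(0,0)$. After exchanging the networks if necessary, $u$ is nonzero and has Hill coefficient $n\ne1$.

Let $\gamma$ be a pole of $w'$ if $p\ne0$, and of $\tilde w'$ otherwise. Circling $\gamma$ multiplies each exponential in Eq. (5) by a constant, and at least one of these constants differs from 1. The exponentials present are linearly independent. So every branch of $\varphi_1'$ is multivalued around $\gamma$.

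Put $s_0=\gamma-u(t)$ for $t\ll0$. Then $s_0$ and $s_0+\tilde u(t)$ are nonconstant functions of $t$. So is every branch of $t+w(s_0)$, because as $t\to-\infty$ its derivative satisfies

$$1-u'(t)\,w'(\gamma-u(t))\longrightarrow1+n\operatorname{Res}_\gamma w'\ne0 .$$

The same holds for $t+\tilde w(s_0)$. We can therefore fix $t$ so that none of these values lies in $S$.

Continue the $s$-derivative of Eq. (4) in $s$, from the real axis to a small circle around $s_0$. On the way, avoid the countably many points at which $s$, or a branch of one of the four arguments, lies in $S$. Every term except $\varphi_1'(s+u(t))$ is then meromorphic near $s_0$, while that term is multivalued. This is a contradiction.

So Eq. (5) is meromorphic. It is bounded in a left half-plane and is $O(e^{C\operatorname{Re}s})$ in a right half-plane. We can take $C=0$ if $w$ and $\tilde w$ are bounded.

*Step 4: periodicity.* Fix real $s$. By the partial derivatives of Eq. (4), both

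$$\varphi_1'(s+u)-\psi_1'(s+\tilde u)\qquad\text{and}\qquad u'\varphi_1'(s+u)-\tilde u'\psi_1'(s+\tilde u)$$

extend to single-valued meromorphic functions of $t$. Since $u'\ne\tilde u'$, so does $\varphi_1'(s+u(t))$. If $u\ne0$, circling a pole of $u'$ shows that $\varphi_1'$ has period $2\pi i$. The growth bounds then make it rational in $e^s$, with the stated behavior at $0$ and $\infty$.

If $w=\tilde w\ne0$, the $t$-derivative of Eq. (4) shows that $\alpha_2'(t+w(s))$ is meromorphic in $s$, and the same conclusion follows for $\alpha_2'$. ∎

### Cancellation of poles

By Lemma 2, the differential of Eq. (4) is an identity between meromorphic 1-forms on $\mathbb C^2$. For $u\ne0$, its first term is $R(\varepsilon)\,d\varepsilon/\varepsilon$ with $\varepsilon=xe^u$.

A *curve* will mean a germ of a smooth complex curve, at a point with $s,t\notin S$, on which neither coordinate is constant. For a log-response $h(t)$, an *$h$-leaf* is a curve on which $s+h(t)$ is constant. For a log-response $h(s)$ we use $t+h(s)$ instead. No curve is a leaf of two different log-responses of the same variable.

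The $\varphi_1$ term has a pole along a curve exactly when $u\ne0$ and the curve is a $u$-leaf on which $\varepsilon$ equals a pole of $R$. We call these the *polar leaves* of $\varphi_1$, and similarly for the other three terms. Every pole along a curve must be shared by at least two terms. Taking residues along a curve gives

$$\operatorname{res}\varphi_1+\operatorname{res}\varphi_2+\operatorname{ord}D=\operatorname{res}\psi_1+\operatorname{res}\psi_2+\operatorname{ord}\tilde D. \tag{6}$$

If $R(\infty)$ is finite, integrability of $e^{\varphi_1}$ forces $R(0)>0>R(\infty)$. Hence

$$\sum_{\varepsilon_0\ne0,\infty}\operatorname{Res}_{\varepsilon_0}\frac{R(\varepsilon)}{\varepsilon}=R(\infty)-R(0)<0, \tag{7}$$

and a polar leaf exists. The same reasoning applies to $\psi_1$, and to gene 2 when $w\ne\tilde w$.

Call two log-responses *matched* if both have Hill coefficient 1 and they have the same positive fold change.

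**Lemma 3.** Let $u(t)$ and $w(s)$ be any log-responses, with constants $k$ and $l$, and let $D=1-u'w'$.

(a) If they have a common leaf, they are matched. With $c$ their fold change, the leaf lies on the conic $F=0$, where $F=1+clx+cky+cklxy$.

(b) If $D$ vanishes on a leaf of a log-response $h(t)$, then $u$ and $w$ are matched and $h=\pm u$. The symmetric statement holds for $h(s)$.

(c) If they are matched, then

$$D=\frac{FG}{(1+lx)(1+clx)(1+ky)(1+cky)},\qquad G=1+lx+ky+cklxy .$$

The conics $F=0$ and $G=0$ are distinct and irreducible. They are the common leaves of $(u,w)$ and of $(-u,-w)$, respectively.

*Proof.* Let $c_u,c_w,c_h$ denote the fold changes.

(a) A common leaf gives an identity $e^{w(\gamma-u(t))}=Ce^{-t}$ with $C\ne0$. Continue it to real $t$, changing $\gamma$ by a multiple of $2\pi i$ if needed, and let $t\to-\infty$. Then $\gamma$ is a pole of $e^w$, so $c_w>0$. The pole is simple, so $|u(t)|\asymp e^t$ and $u$ has Hill coefficient 1.

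By symmetry, $c_u>0$ and $w$ has Hill coefficient 1. The leaf therefore satisfies $xe^u=-1/(c_wl)$ and $ye^w=-1/(c_uk)$, that is,

$$1+c_wlx+c_uky+c_wklxy=0=1+c_wlx+c_uky+c_uklxy .$$

Subtracting gives $c_u=c_w$.

(b) Let $m$ be the Hill coefficient of $w$. On the leaf, $le^{ms}=Ce^{-mh}$ with $C\ne0$. The equation $u'=1/w'$ becomes

$$m(1-c_w)u'=C^{-1}e^{mh}+1+c_w+c_wCe^{-mh},$$

and we continue it to real $t$. The left side is bounded on $\mathbb R$, so $c_h>0$. At a pole $t_0$ of $e^h$, the right side grows like $|t-t_0|^{-m}$. Hence $m=1$.

Suppose $c_w=0$. Then the poles of $u'$ are those of $e^h$, which lie on one vertical line, so $c_u=0$. Letting $t\to-\infty$ gives $C=-1$. Letting $t\to+\infty$ then shows that $u$ has Hill coefficient $1-1/c_h<1$, which is impossible.

So $c_w>0$. Then $u'$ and $h'$ have the same poles, and $h=\pm u$. Along the leaf, $d(t\pm w)=(1-u'w')\,dt=0$. Now apply (a) to $\pm u$ and $\pm w$.

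(c) Expand the product. The conics are distinct and irreducible because $c\ne0,1$. ∎

### Proof of Theorem 1

**Case I: neither network has both edges.** Then $D=\tilde D=1$. We may assume $u\ne0$, so $w=0$.

If $\tilde w=0$, Lemma 2 and Eq. (7) give a polar leaf of $\varphi_1$ that no other term shares. Hence $\tilde w\ne0$ and $\tilde u=0$. Write $\varphi_1'(s)=R(e^s)$ and $\psi_2'(t)=\tilde R(e^t)$, and let $k,l$ be the constants of $u,\tilde w$. The terms $\varphi_1$ and $\psi_2$ have the same polar leaves.

*Suppose there is a polar leaf.* By Lemma 3(a), $u$ and $\tilde w$ are matched and the leaf lies on their conic $F=0$. Both $R$ and $\tilde R$ are finite at $\infty$, and their only poles are $-1/(cl)$ and $-1/(ck)$, respectively. We have

$$1+clxe^u=\frac F{1+cky},\qquad1+ckye^{\tilde w}=\frac F{1+clx}.$$

The two poles have equal order. If that order were $d+1\ge2$, the leading terms of the primitives would be nonzero multiples of $F^{-d}(1+cky)^d$ and $F^{-d}(1+clx)^d$. Their cancellation would make $(1+cky)/(1+clx)$ constant on $F=0$, which is not a line.

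So the poles are simple, and their residues agree by Eq. (6). Integrating, we find that

$$\varepsilon_1\text{ is beta-prime }(a,b,cl),\qquad\tilde\varepsilon_2\text{ is beta-prime }(\tilde a,b,ck), \tag{8}$$

for some $a,\tilde a,b$.

*Suppose there is no polar leaf.* Then $R$ and $\tilde R$ are polynomials, and they are nonconstant by integrability. The mixed derivative of Eq. (4) is

$$xe^uu'\,R'(xe^u)=ye^{\tilde w}\tilde w'\,\tilde R'(ye^{\tilde w}).$$

By analyticity this holds for all $x,y>0$. The left side is unbounded in $x$, so $\tilde w$ has fold change 0. Likewise, so does $u$.

Let $n,m$ be the Hill coefficients of $u,\tilde w$. Comparing growth in $x$ and in $y$ gives $\deg R=m\deg\tilde R$ and $\deg\tilde R=n\deg R$. Thus $n=m=1$, and

$$kR'\big(x(1+ky)\big)=l\tilde R'\big(y(1+lx)\big).$$

Letting $y\to0$, or $x\to0$, shows that $R'$ and $\tilde R'$ are constant. Both target noises are therefore gamma.

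**Case II: some network has both edges.** We may assume $u,w\ne0$.

*Claim A. If $u$ and $w$ are matched, then $\tilde u\ne-u$ and $\tilde w\ne-w$.*

By symmetry between the genes, it suffices to exclude $\tilde u=-u$. Suppose it holds, and let $c$ be the fold change of $u$ and $w$.

Fix a generic real $s$ and let $t$ approach a zero of $e^u$. Then $xe^u\to0$ and $xe^{\tilde u}\to\infty$. In the $s$-derivative of Eq. (4), every term other than $\psi_1'(s+\tilde u)$ stays bounded; for example, $\partial_s\log D\to w''/w'$. So the rational function of $\psi_1$ is finite at $\infty$, and Eq. (7) applies to $\psi_1$. If $\tilde u$ and $\tilde w$ are matched, Eq. (7) also applies to $\psi_2$, because then $\tilde w\ne w$, and $u,\tilde u$ are bounded.

Form the finite set of conics consisting of:

- $G=0$;
- the polar leaves of $\psi_1$;
- the polar leaves of $\psi_2$, if $\tilde u$ and $\tilde w$ are matched.

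Each member is a leaf of a log-response with fold change $1/c\ne c$. By Lemma 3(a), no member is a $u$-leaf or a $w$-leaf. If $\tilde u$ and $\tilde w$ are not matched, no member is a $\tilde w$-leaf either.

Sum Eq. (6) over this set. The left side equals 1, by Lemma 3(c). On the right, $\tilde D$ contributes at most 1. Indeed, by Lemma 3(b) it contributes only if $\tilde u$ and $\tilde w$ are matched, and then one of its two conics is a $u$-leaf. The residues of $\psi_1$ have a negative sum, and those of $\psi_2$ have a nonpositive sum. So the right side is less than 1, a contradiction.

*Claim B. The second network also has both edges. The poles of $u'$ and $w'$ are poles of $\tilde u'$ and $\tilde w'$, respectively, and $D$ and $\tilde D$ vanish on a common curve.*

Suppose $u$ and $w$ are not matched, and let $\gamma$ be a pole of $w'$. Since $1/w'$ has a simple zero there, the equation $1/w'(s)=u'(t)$ has a nonconstant solution $s(t)\to\gamma$ as $t\to-\infty$. The function $D$ vanishes on this curve, which by Lemma 3(b) is not a leaf. So Eq. (6) gives $\tilde u'(t)\tilde w'(s(t))=1$. As $\tilde u'(t)\to0$, the point $\gamma$ is a pole of $\tilde w'$. The poles of $u'$ are treated in the same way.

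Suppose instead that $u$ and $w$ are matched. The conic $G=0$ is a leaf of $-u$ and of $-w$. By Claim A it is a leaf of none of $u,\tilde u,w,\tilde w$. So $\tilde D$ vanishes on it, and Lemma 3(b) gives $\tilde u=\pm u$ and $\tilde w=\pm w$. This proves Claim B.

Apply Claim B again with the networks exchanged. The sets of poles agree, so $\tilde u=-u$, since $\tilde u\ne u$. The common curve then gives $\tilde w=-w$. Thus all four log-responses are bounded, and $D=\tilde D$ cancels from Eq. (4). By Claim A, $u$ and $w$ are not matched, and hence neither are $\tilde u$ and $\tilde w$.

By Eq. (7), all four terms have polar leaves. Those of $\varphi_1$ and $\psi_2$ can be shared only with each other, and the same holds for $\varphi_2$ and $\psi_1$. The argument of Case I shows that $(u,\tilde w)$ and $(\tilde u,w)$ are matched, and it gives Eq. (8) for each of the two edges. Since $\tilde w=-w$, the fold changes of $u$ and $w$ are reciprocal. ∎

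### Proof of Theorem 2

*The target of a reversed edge has no other regulator.* Let $2\to1$ be reversed, and let $F=0$ be the common leaf of $u$ and $\tilde w$. Choose a point $z_0$ on it, with $s,t\notin S$, at which $D\tilde D\ne0$ and the $\varphi_2$ and $\psi_1$ terms are regular. This is possible in both cases above; in Case II use Lemma 3. Join the real domain of Eq. (4) to $z_0$ by a path on which $s,t\notin S$.

Take any third gene, with coordinate $r$, and consider Eq. (3) for $\{1,2,3\}$. Either Lemma 2 applies to gene 3, or its bracket equals $\alpha_3(T_3^A)$. In both cases the relevant derivatives are holomorphic in a left half-plane. For real $r\ll0$, their arguments stay in that half-plane along the path. So the differential in $(s,t)$ of Eq. (3) continues meromorphically to a fixed neighborhood of $z_0$.

As $r\to-\infty$, the determinants tend to $D$ and $\tilde D$. Hence for $r\ll0$, only the $\varphi_1$ and $\psi_2$ terms can have poles near $z_0$. The first has a pole on the $u$-leaf

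$$xe^u=-e^{-u_{13}(r)}/(cl).$$

This must also be a $\tilde w$-leaf. By Lemma 3(a) it lies on $F=0$, so $u_{13}(r)=0$. Thus gene 3 does not regulate gene 1.

Apply this to both networks. Each gene has at most one incoming and one outgoing reversed edge, so the reversed edges form vertex-disjoint paths and cycles. The first gene of a path is a target in the second network, where it has no other regulator. It is therefore unregulated in the first network. So these paths and cycles are strands.

*The density of a strand.* The equations of a strand involve only its own genes. Each gene has at most one regulator, and $|u'|<1$. So the strand's map $T$ is injective, and therefore a diffeomorphism. Its Jacobian is $\Delta=1$ for a path and $\Delta=1-\prod_e(-u_e')$ for a cycle.

Up to constants, an edge $e=(j\to i)$ and its reversal contribute the respective factors

$$x_i^{a_i}P_e(x_j)F_e^{-b_i}\qquad\text{and}\qquad x_j^{a_j}Q_e(x_i)F_e^{-b_i} \tag{9}$$

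to the density of the log-concentrations. Here $F_e=1+ckx_j+\beta_ix_i+\beta_ikx_ix_j$.

*Necessity.* By Eq. (8), the second network has the factors on the right of Eq. (9), with some $\tilde a_j<b_i$ in place of $a_j$. Equate the two densities of the strand. The $F_e$ cancel, so $\Delta/\tilde\Delta$ is a product of functions of single coordinates. It tends to 1 when any coordinate tends to $-\infty$, so each of these functions is constant.

At a gene $j$ with incoming edge $e'$ and outgoing edge $e$, letting $x_j\to0$ gives $\tilde a_j=a_j$. At the first gene of a path, set $a_j=\tilde a_j$. The constancy of the single-coordinate functions now gives conditions 2 and 3, and the prescribed noise at the end of a path. Condition 1 is $\tilde a_j<b_i$. Genes outside the strands keep their responses, and hence their noise laws.

*Sufficiency.* For a balanced strand, Eq. (9) shows that the two densities agree provided $\Delta=\tilde\Delta$. Only cycles need checking.

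All exponents in $P_e=Q_{e'}$ are positive, so the two sides have the same pair of linear factors. Hence the log-responses that leave a given gene before and after reversal are equal or opposite. They are opposite exactly when one of $e',e$ activates and the other represses. This happens an even number of times around a cycle, so $\Delta=\tilde\Delta$.

It follows that the variables $\tilde T_i$ on the strand are independent and have the prescribed laws. They are functions of the strand's original noises, so they are independent of all other noises. A steady-state distribution of $\mathcal N$ is therefore also one of the network in which the chosen strands are reversed. ∎

### Proof of Theorem 3

(a) Let the edge have constant $k$, and let its target noise have parameters $a,\beta$. Consider the density proportional to

$$x^{a-1}\exp(-\beta x-y-\beta kxy).$$

Under it, $x(1+ky)$ has the given gamma law and is independent of $y$. Also, $y(1+\beta kx)$ is exponential and independent of $x$. Both marginal densities are positive and continuous.

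(b) As for a strand, the ring's map $T$ is a diffeomorphism. The density of the log-concentrations is proportional to

$$\prod_i\big(x_i(1+x_i)\big)^a\,\exp\Big(-\beta\sum_i(x_i+x_ix_{i+1})\Big)\Big(1-\prod_i\frac{-x_i}{1+x_i}\Big),$$

which does not depend on the orientation. Conditioning on the additional gene changes only $\beta$. ∎

## Appendix B – Relations to Characterization Theorems and Functional Equations

For two genes and a single edge, the exceptional laws are known. Zhang and Hyvärinen [6, Theorem 8] classify the smooth two-variable models that admit both directions, and their noise families contain the logarithms of gamma and beta-prime variables. The corresponding joint densities belong to the conditionally specified families of Arnold et al. [14].

Theorem 3(a) is the independence property of Hamza and Vallois [15]. Piliszek and Wesołowski [16] proved its converse, also by sending a variable to zero, and extended it to trees using maps different from Eq. (2). What is new here is that no other exceptional edges arise in Hill networks of any size, with feedback and multistability, together with the classification in Theorem 2 and the reversible cycles.

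Two of our tools are borrowed. The additive limit in Lemma 1 is Karamata's argument from the theory of regular variation [17]. Eq. (4) is an inhomogeneous Abelian functional equation. That solutions of such equations are automatically analytic, with singularities governed by common leaves, is a principle of web geometry [18].
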